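\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wex}{W_{\rm ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}

\title{The Minimal Work of One-Dimensional Control\\ by Steep Noisy Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trap whose amplitude fluctuates dissipates energy even at rest, which is known to favour protocols of finite duration. We determine how much of this cost is unavoidable. An overdamped particle on the line is transferred between two different noise-free confining potentials by a trap of arbitrary shape. The trap is multiplied by an unobserved, nonnegative, finite-state Markov process with arbitrary fixed switching rates. We prove that reversibility can be approached if and only if this amplitude never vanishes. In that case the noiseless minimal work is recovered at every duration as the largest available force $F$ grows. The excess work, minimised over all shapes and durations, is then asymptotic to $2\Len\sqrt{\gamma/F}$ as $F\to\infty$, and the optimal duration is of order $\sqrt F$. The noise enters only through an explicit wall tension $\gamma$, and the end states only through a thermodynamic length $\Len$ defined on piecewise constant densities. In this limit, optimal protocols divide the particle's distribution among boxes whose number diverges at both ends of the protocol.
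\end{abstract}

\section{Introduction}

How much of the dissipation caused by a noisy controller is unavoidable, and how much could be removed by a better trap? Without noise the benchmark is well understood. Minimum-work protocols are known for harmonic traps \cite{schmiedl}. When the shape of the potential is free, the minimal dissipation is set by the Wasserstein distance between the end states and decays as the inverse of the duration \cite{aurell11,aurell12}.

A fluctuating potential, however, produces entropy even when the protocol stands still \cite{alston,ou2}. Cocconi, Alston and Bertrand \cite{source} recently showed that this selects a finite, and sometimes vanishing, optimal duration for a passive probe, and proposed the mechanism as a general one. Their optimisation concerns harmonic traps at leading order in a fast-switching expansion, and they left open what happens beyond that order. Related trade-offs appear for stochastic protocols in linear response \cite{large}, in active matter \cite{davis} and in noisy quantum control \cite{mckeever}. Bounds that also count the cost of driving the controller are discussed in Refs.~\cite{machta,barato,bryant}. To our knowledge, the minimal work over all trap shapes at a finite switching rate has not been determined.

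Here we solve this problem in one dimension, for amplitude noise with any fixed finite-state Markov dynamics, in the limit where the largest available force $F$ is large. If the trap is sometimes switched off completely, the dissipation has a positive floor. Otherwise steep traps reach the noiseless optimum, so a dissipative controller does not by itself rule out quasistatic optimality. At finite force a cost of order $F^{-1/2}$ remains, and we obtain its exact prefactor for general confining end states, including harmonic traps and double wells. As in Ref.~\cite{source}, we count all the work exchanged between trap and probe, including the work done by the noise.

The mechanism is that a potential taking only the values $0$ and $\infty$ is unchanged when multiplied by a positive number. Flat boxes separated by steep partitions, as in Szilard's engine \cite{szilard}, therefore shield the probe. The main task is to show that no other strategy does better, and that smooth Boltzmann states can be converted into boxes at a cost of the same order. The lower bound borrows the one-dimensional argument of Modica and Mortola \cite{modica}. The refinement of the boxes near the end states resembles domain branching in martensites and superconductors \cite{kohn,conti}. Wasserstein lengths with a state-dependent weight were studied, for other weights, in Ref.~\cite{brancolini}.

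\section{Noisy traps of arbitrary shape}

We set the mobility and the thermal energy to one. The probe obeys
\begin{equation}\label{eq:langevin}
\dot x(t)=-a_{i(t)}\,\partial_xU(x(t),t)+\sqrt2\,\eta(t),\qquad 0<t<T,
\end{equation}
where $\eta$ is unit white noise. The process $i(t)$ is an independent, stationary, irreducible Markov chain on a finite set. Its generator is $\M$, with $\M_{ij}$ the rate from $i$ to $j$, and its stationary law is $\pi$. The chain need not be reversible. The amplitudes satisfy $a_i\ge0$ and are not all equal. A harmonic $U$ with a moving centre would give the transport model of Ref.~\cite{source}.

A \emph{protocol} is a deterministic function $U(x,t)$, Lipschitz in $(x,t)$ between finitely many instantaneous jumps, such that
\begin{equation}
|\partial_xU|\le F .
\end{equation}
The probe starts in equilibrium in a noise-free potential $V_A$, independently of the chain. At time $0$ this potential is replaced by $aU$, and at time $T$ the potential $aU$ is replaced by a noise-free $V_B$. We assume that both end potentials are $C^1$ and satisfy, for some $p$,
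\begin{equation}\label{eq:hyp}
|V'(x)|\le C(1+|x|)^p,\qquad \operatorname{sgn}(x)V'(x)\ge c\quad\text{for large }|x|.
\end{equation}
Throughout, $c$ and $C$ denote positive constants that may change from line to line. The Boltzmann densities $\rho_{A,B}=e^{-V_{A,B}}/Z_{A,B}$ are assumed to be different.

Work is the change of potential energy at fixed position. Its mean is
\begin{equation}\label{eq:work}
\overline W=\E\int_0^T\big[a_{i(t)}\partial_tU+(\M a)_{i(t)}U\big]\dd t+\text{jump terms},
\qquad (\M a)_i=\sum_{j}\M_{ij}(a_j-a_i),
\end{equation}
where the jump terms include the two replacements. The excess work is $\Wex=\overline W-\ln(Z_A/Z_B)$. We denote its infimum over protocols by $W^*(T,F)$, and put $W^*(F)=\inf_{T>0}W^*(T,F)$.

\subsection{Minimal work}

Let $d$ be the quadratic Wasserstein distance. On the line, $d(\mu,\nu)=\|X_\mu-X_\nu\|_{L^2(0,1)}$, where $X_\mu$ is the quantile function of $\mu$. We write $|\dot\mu|$ for the speed of a path in this metric, and $\KL$ for relative entropy.

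A \emph{histogram} is a probability density $\mu=\sum_kh_k\one_{B_k}$, where the \emph{bins} $B_k$ are finitely or countably many intervals with disjoint interiors and the \emph{heights} $h_k$ are positive. Taking the bins to be maximal intervals of constancy, define
\begin{equation}
P(\mu)=2\sum_kh_k .
\end{equation}
When this sum is finite, every other representation of $\mu$ gives a strictly larger one. For a law that is not a histogram, put $P=\infty$. The two quantities that govern the minimal work are
\begin{equation}\label{eq:defs}
\gamma=\sum_{i\neq j}\pi_i\M_{ij}\frac{a_j-a_i}{a_i^2},
\qquad
\Len(\mu,\nu)=\inf\int_0^S\sqrt{P(\mu_s)}\dd s .
\end{equation}
The infimum runs over all $S$ and all paths from $\mu$ to $\nu$ that are $1$-Lipschitz for $d$. Equivalently, $\Len$ is the least value of $\int\sqrt P\,|\dot\mu|$.

\begin{theorem}[Criterion for reversibility]\label{thm:1}
In the setting above, the following hold.
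\begin{enumerate}
\item[(a)] If all $a_i>0$, then for every $T>0$,
\begin{equation}\label{eq:noiseless}
\lim_{F\to\infty}W^*(T,F)=\inf_\nu\left[\frac{d(\rho_A,\nu)^2}{T}+\KL(\nu|\rho_B)\right].
\end{equation}
\item[(b)] If some $a_i=0$, then $\inf_{T,F}W^*(T,F)>0$.
\end{enumerate}
\end{theorem}

The right-hand side of Eq.~\eqref{eq:noiseless} is the optimum for a noiseless trap \cite{aurell11,aurell12}. It is at most $d(\rho_A,\rho_B)^2/T$ and so vanishes quasistatically. Our main result gives the cost that remains at large but finite force.

\begin{theorem}[Cost of finite force]\label{thm:2}
In the setting above, suppose that all $a_i>0$. Then $\gamma>0$, $0<\Len(\rho_A,\rho_B)<\infty$, and
\begin{equation}\label{eq:main}
\lim_{F\to\infty}\sqrt F\;W^*(F)=2\sqrt\gamma\;\Len(\rho_A,\rho_B).
\end{equation}
Every sequence of protocols with $F\to\infty$ and $\Wex=O(F^{-1/2})$ has $c\sqrt F\le T\le C\sqrt F$.

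If the sequence attains the limit \eqref{eq:main}, then along a subsequence $T/\sqrt F\to\theta$, and the law of $x(s\sqrt F)$ converges weakly to some $\mu_s$ for every $s<\theta$. The path $\mu_s$ has minimal length and satisfies $|\dot\mu_s|^2=\gamma P(\mu_s)$ almost everywhere. It is a histogram for almost every $s$, and the number of its bins tends to infinity as $s\to0$ and as $s\to\theta$.
\end{theorem}

At unit mobility and diffusion coefficient $D$, Eq.~\eqref{eq:main} reads $W^*\sim2D\Len\sqrt{\gamma/F}$. For an amplitude that flips between $1\pm\sigma$ at rate $r$, with $0<\sigma<1$, this gives
\begin{equation}
\gamma=\frac{4r\sigma^2}{(1-\sigma^2)^2},\qquad
W^*(F)\sim\frac{4D\sigma}{1-\sigma^2}\sqrt{\frac rF}\;\Len(\rho_A,\rho_B).
\end{equation}
The prefactor is of first order in weak noise. It diverges as the trap becomes intermittent, in agreement with Theorem~\ref{thm:1}(b).

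\subsection{Entropy balance}

Let $\rho_i(x,t)$ be the density of the probe conditional on $i(t)=i$, and let $\rho=\sum_i\pi_i\rho_i$. The Fokker--Planck equation is
\begin{equation}\label{eq:fp}
\pi_i\partial_t\rho_i=-\pi_i\partial_x(\rho_iv_i)+\sum_j\pi_j\M_{ji}\rho_j,
\qquad v_i=-\partial_x(a_iU+\ln\rho_i).
\end{equation}
The drift is bounded, so standard parabolic theory \cite{aronson} shows that the $\rho_i$ are positive, bounded, exponentially decaying, and in $L^2(0,T;H^1)$. Define
\begin{equation}
K=\sum_i\pi_i\int\rho_iv_i^2\dd x,\qquad J=\int\Phi\big((\rho_i)_i\big)\dd x,\qquad
\Phi(y)=\sum_{i\ne j}\pi_i\M_{ij}\Big[y_i\ln\frac{y_i}{y_j}-y_i+y_j\Big].
\end{equation}
The terms $y_j-y_i$ sum to zero by stationarity. The function $\Phi$ is homogeneous of degree one. Each bracket is at least $(\sqrt{y_i}-\sqrt{y_j})^2$, so irreducibility gives
\begin{equation}\label{eq:coercive}
\Phi(y)\ge c\,\big(\max_i\sqrt{y_i}-\min_i\sqrt{y_i}\big)^2 .
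\end{equation}

Testing Eq.~\eqref{eq:fp} against $a_iU$ gives the first law,
\[
\overline W=\E V_B(x(T))-\E V_A(x(0))-\int_0^T\!\sum_i\pi_i\int\rho_iv_i\,a_i\partial_xU\dd x\dd t .
\]
Next test it against $\ln(\rho_i+\varepsilon)$ and let $\varepsilon\to0$, using Fatou's lemma. The increase of $\sum_i\pi_i\int\rho_i\ln\rho_i$ is then at most $\int_0^T(\sum_i\pi_i\int v_i\partial_x\rho_i\dd x-J)\dd t$. Combining the two relations and using the convexity of $\KL$, we obtain
\begin{equation}\label{eq:balance}
\Wex\ge\int_0^T(K+J)\dd t+\KL(\rho(T)|\rho_B),\qquad K\ge|\dot\rho|^2 .
\end{equation}
The second inequality holds because $\rho$ is transported by the flux $\sum_i\pi_i\rho_iv_i$, and the kinetic energy of any transporting flux bounds the squared Wasserstein speed \cite[Theorem 8.3.1]{ags}. Dropping $J$ and applying Cauchy--Schwarz in time proves the lower bound in Theorem~\ref{thm:1}(a).

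\section{Cost of confinement}

\subsection{Intermittent traps}

We first prove Theorem~\ref{thm:1}(b). Suppose that $a_1=0$. Then
\[
K\ge\pi_1\int\frac{(\partial_x\rho_1)^2}{\rho_1}\ge\pi_1\Big(\int|\partial_x\rho_1|\Big)^2\ge4\pi_1\|\rho_1\|_\infty^2,
\qquad J\ge c\,\|\rho_1-\rho\|_1^2,
\]
the last bound following from Eq.~\eqref{eq:coercive}. Let $\mathcal B$ be the closed $d$-ball about $\rho_A$ of radius $r_0=d(\rho_A,\rho_B)/2$. Second moments are bounded on $\mathcal B$, so one fixed interval carries at least half the mass of every law in $\mathcal B$. The two norms above therefore cannot both be small. Hence $K+J\ge c_0>0$ whenever $\rho\in\mathcal B$, with $c_0$ independent of the protocol.

Inside $\mathcal B$ we thus have $K+J\ge\sqrt{c_0}\,|\dot\rho|$. If $\rho(t)$ leaves $\mathcal B$, Eq.~\eqref{eq:balance} gives $\Wex\ge\sqrt{c_0}\,r_0$. Otherwise $\Wex\ge\inf_{\mathcal B}\KL(\cdot|\rho_B)$. This infimum is positive by Pinsker's inequality, because $\mathcal B$ is weakly closed and does not contain $\rho_B$. \qed

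\subsection{Wall tension}

From now on all $a_i>0$. Direct integration shows that
\begin{equation}\label{eq:gammaint}
\gamma=\int_0^\infty\Phi\big((e^{-a_iu})_i\big)\dd u ,
\end{equation}
which is positive by Eq.~\eqref{eq:coercive}. The next lemma says that only histograms can be held at a power of order $1/F$, and that each side of a bin of height $h$ costs at least $\gamma h/F$. No form of the potential is assumed.

\begin{lemma}\label{lem:tension}
Let $F\to\infty$ along a sequence. For each $F$, let $U$ be $F$-Lipschitz and let the $\rho_i$ be positive, locally absolutely continuous probability densities. If $\rho$ converges weakly to a probability law $\mu$, then for every $\varepsilon>0$,
\[
\liminf F(\varepsilon K+J)\ge\gamma P(\mu).
\]
\end{lemma}

\begin{proof}
We may assume that $F(\varepsilon K+J)$ has a finite limit $E$. Fix $h_*>0$ and $H>0$. Call a point \emph{unbalanced} if $\max_i\rho_i>(1+F^{-1/4})\min_i\rho_i$ there. By Eq.~\eqref{eq:coercive}, $\Phi\ge cF^{-1/2}\rho$ at such points, so they carry $\rho$-mass $O(F^{-1/2})$.

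Call $y$ a \emph{base point} if it is not unbalanced and $h=\rho(y)\ge h_*$. Put $u=U-U(y)$, and let $I_H(y)$ be the component of $\{u<H\}$ that contains $y$. We claim that, uniformly over base points,
\begin{equation}\label{eq:local}
\rho_i=h\,e^{-a_iu}(1+o(1))\qquad\text{on } I=I_{H+1}(y)\cap[y-2/h_*,\,y+2/h_*].
\end{equation}
Set $h_{**}=\frac12h_*e^{-a_{\max}(H+1)}$. As long as $\rho_i\ge h_{**}$ between $y$ and a point of $I$, the variation of $\ln\rho_i+a_iU$ between them is at most
\[
\int|v_i|\dd x\le\Big(\frac{2K}{\pi_ih_*h_{**}}\Big)^{1/2}=o(1).
\]
Equation~\eqref{eq:local} then holds up to that point and implies $\rho_i>h_{**}$ there. The claim follows by continuity. It has three consequences.

(i) For fixed $\kappa>0$ and large $F$, the points of $I$ with $|u|\ge\kappa$ are unbalanced, since two amplitudes differ. They carry vanishing mass, and $h\le C\rho$ on $I$. At the other points $|\rho-h|\le(C\kappa+o(1))\rho$. Hence $\int_I|\rho-h|\to0$. In particular $|I|\le(1+o(1))/h_*$, so $I$ is the whole of $I_{H+1}(y)$.

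(ii) On each side of $y$, the function $u$ therefore climbs from $0$ to $H$ within $I_H(y)$. Since $|u'|\le F$,
\[
F\int_{I_H(y)}\Phi\dd x\ge\int_{I_H(y)}\Phi\,|u'|\dd x\ge2h\,(\gamma_H-o(1)),
\]
where $\gamma_H$ is the integral \eqref{eq:gammaint} cut off at $H$.

(iii) Suppose that $I_H(y)$ meets $I_H(y')$ for another base point $y'$. Comparing Eq.~\eqref{eq:local} for $y$ and $y'$ at a common point, for two different amplitudes, gives $U(y')-U(y)=o(1)$. Hence $y'\in I_{H+1}(y)$.

Choose a maximal family of base points $y_k$ with disjoint intervals $I_H(y_k)$, and put $h_k=\rho(y_k)$. By (ii), $2(\gamma_H-o(1))\sum_kh_k\le FJ$, so both the number of points and the $h_k$ are bounded. By (iii), the intervals $I_{H+1}(y_k)$ contain all base points. Pass to a subsequence along which the number of points is constant, the $h_k$ converge, and the ends of these intervals converge in $[-\infty,\infty]$.

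By (i), $\mu$ has density $\lim h_k$ on the $k$th limiting interval. Outside these intervals it has density at most $h_*$. The part of $\mu$ above the level $h_*$ thus consists of finitely many bins, whose heights sum to at most $E/(2\gamma_H)$. Letting $h_*\to0$ and $H\to\infty$ gives $\gamma P(\mu)\le E$.
\end{proof}

\subsection{Lower bound on the work}\label{sec:lower}

We need two properties of $P$. First, a density bounded by $h$ has variance at least $1/(12h^2)$. Hence
\begin{equation}\label{eq:std}
P(\mu)\ge\frac1{\sqrt3\,\operatorname{std}(\mu)},
\end{equation}
with equality for a single bin. The standard deviation is $1$-Lipschitz for $d$, so this already shows $\Len(\rho_A,\rho_B)>0$.

Second, $P$ is weakly lower semicontinuous. To see this, suppose that $\mu_n\to\mu$ with $P(\mu_n)\le C$, and order the bins by decreasing height. The $k$th height is then at most $C/k$. Along a subsequence all heights and edges converge, and their limits give a representation of $\mu$. Fatou's lemma yields $P(\mu)\le\liminf P(\mu_n)$. If in addition $P(\mu_n)\to P(\mu)$, no height can be lost to a degenerate or redundant bin. In that case the limiting bins of positive height are exactly the maximal bins of $\mu$.

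Now take protocols for which $\sqrt F\,\Wex$ has a finite limit $E$. Put $\theta_F=T/\sqrt F$ and $\mu^F_s=\rho(\cdot,s\sqrt F)$, extended as a constant for $s>\theta_F$. By Eq.~\eqref{eq:balance},
\[
\sqrt F\,\Wex\ge\int_0^{\theta_F}\Big[(1-\varepsilon)|\dot\mu_s^F|^2+F(\varepsilon K+J)\Big]\dd s .
\]
The paths start at $\rho_A$ and are uniformly $\frac12$-H\"older for $d$. Along a subsequence, $\theta_F\to\theta\in[0,\infty]$ and $\mu_s^F\to\mu_s$ weakly, locally uniformly in $s$. The kinetic term is lower semicontinuous. Applying Lemma~\ref{lem:tension} and Fatou's lemma to the other term, and letting $\varepsilon\to0$, gives
\begin{equation}\label{eq:action}
E\ge\int_0^\theta\big[|\dot\mu_s|^2+\gamma P(\mu_s)\big]\dd s .
\end{equation}

In particular $\operatorname{std}(\mu_s)\le C(1+\sqrt s)$. By Eq.~\eqref{eq:std} the integral would diverge if $\theta=\infty$, so $\theta$ is finite. Since $\KL(\rho(T)|\rho_B)\to0$, we have $\mu_\theta=\rho_B$, and so $\theta>0$. This proves the statement about durations. The integrand in Eq.~\eqref{eq:action} is at least $2\sqrt{\gamma P}\,|\dot\mu|$, and therefore
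\begin{equation}\label{eq:liminf}
\liminf_{F\to\infty}\sqrt F\,W^*(F)\ge2\sqrt\gamma\,\Len(\rho_A,\rho_B).
\end{equation}

If $E=2\sqrt\gamma\Len$, all these inequalities are equalities. Then $\mu_s$ has minimal length, and $|\dot\mu|^2=\gamma P<\infty$ almost everywhere. A weak limit of histograms with a bounded number of bins consists of finitely many bins and atoms. Neither $\rho_A$ nor $\rho_B$ has this form, so the number of bins diverges at both ends.

To complete Theorem~\ref{thm:2}, it remains to show that $\Len$ is finite and that the bound \eqref{eq:liminf} is attained.

\section{Paths of histograms}

A general path of histograms moves mass from one bin to another and may have infinitely many bins. A trap made of impermeable partitions can do neither. We show here that this restriction does not increase the minimal length.

\subsection{Segments and graded histograms}

The quantile function of a histogram is affine, with slope $1/h_k$, on the interval of $(0,1)$ that corresponds to its $k$th bin. Let $\mu,\nu$ have finite $P$ and quantile functions $X,Y$. The \emph{segment} from $\mu$ to $\nu$ is $(1-t)X+tY$, $0\le t\le1$. Each nonempty intersection of a maximal bin of $X$ with one of $Y$, viewed as open intervals of $(0,1)$, defines a bin of fixed mass whose edges move linearly. Let $P_t$ be twice the sum of the heights of these moving bins, and define the length of the segment by
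\[
\ell(\mu,\nu)=d(\mu,\nu)\int_0^1\sqrt{P_t}\dd t .
\]

The intersection of bins of heights $h$ and $h'$ has height at most $\min\{h/(1-t),\,h'/t\}$. It shares its left end with one of the two bins, and we charge it to that bin. No bin is charged twice, so
\begin{equation}\label{eq:segment}
P_t\le\frac{P(\mu)}{1-t}+\frac{P(\nu)}t,\qquad
\ell(\mu,\nu)\le2\Big(\sqrt{P(\mu)}+\sqrt{P(\nu)}\Big)\,d(\mu,\nu).
\end{equation}
A \emph{polygon} is a finite chain of segments. We write $\ell^*(\mu,\nu)$ for the infimum of the lengths of polygons from $\mu$ to $\nu$.

Let $\rho\propto e^{-V}$ satisfy Eq.~\eqref{eq:hyp}. For large $n$ its \emph{graded histogram} $\rho^n$ has $2^n$ bins. The inner edges are the quantiles of $\rho$ at $m_k=\sin^2(\pi k/2^{n+1})$, the two outer edges are at $\pm n^2$, and the $k$th bin has mass $w_k=m_k-m_{k-1}$. Write $\hat k=\min\{k,2^n+1-k\}$, and let $\Pi_n$ denote a bound of the form $Cn^C$. Then
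\begin{equation}\label{eq:graded}
c\,\hat k4^{-n}\le w_k\le C\hat k4^{-n},\qquad
\frac1{\Pi_n\hat k}\le|B_k|\le\frac{\Pi_n}{\hat k},\qquad
\operatorname*{osc}_{B_k}V\le\frac{\Pi_n}{\hat k}.
\end{equation}
Indeed, let $\bar m(x)$ be the smaller of the masses on the two sides of $x$. Equation~\eqref{eq:hyp} implies $c\,\bar m\le\rho\le C(1+|x|)^p\bar m$. On an inner bin, $\bar m$ is comparable to $\hat k^24^{-n}$ and $|x|\le Cn$. Integrating ${\rm d}x={\rm d}m/\rho$ gives the widths, and the bound on $V'$ gives the oscillation. The two outer bins have widths comparable to $n^2$.

The heights are bounded, and the quantile function of $\rho$ grows at most logarithmically at $0$ and $1$. Consequently
\begin{equation}\label{eq:graded2}
P(\rho^n)\le C2^n,\qquad \sum_k\frac{w_k}{\hat k^2}\le\Pi_n4^{-n},\qquad d(\rho^n,\rho)\le\Pi_n2^{-n}.
\end{equation}
By Eq.~\eqref{eq:segment}, $\ell(\rho^n,\rho^{n+1})\le\Pi_n2^{-n/2}$, which is summable. Thus $\rho$ is at finite $\Len$-distance from every histogram with finitely many bins. In particular $\Len(\rho_A,\rho_B)<\infty$.

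\subsection{Reduction to finitely many closed bins}

\begin{lemma}\label{lem:polygon}
For large $n$ there are polygons from $\rho_A^n$ to $\rho_B^n$ whose vertices have finitely many bins and whose lengths are at most $\Len(\rho_A,\rho_B)+o(1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We identify laws with their quantile functions.

\emph{Step 1: a local estimate.} Suppose that $Y=X+\varepsilon Z+o(\varepsilon)$ in $L^2$ along a sequence $\varepsilon\downarrow0$, and that $P(Y)\to P(X)<\infty$. We show that
\begin{equation}\label{eq:tangent}
\ell^*(X,Y)\le\varepsilon\sqrt{P(X)}\,\|Z\|+o(\varepsilon).
\end{equation}
Given $\kappa>0$, choose a level $h_*$, different from all heights of $X$, such that the heights below it sum to less than $\kappa$. Call a bin \emph{tall} or \emph{low} according to whether its height exceeds $h_*$. Let $I_1<\dots<I_q$ be the tall bins of $X$, as intervals of $(0,1)$. By the equality case of lower semicontinuity in Sec.~\ref{sec:lower}, $Y$ eventually has exactly $q$ tall bins $I_k'$. Their ends and affine functions converge to those of the $I_k$, and the low heights of $Y$ eventually sum to less than $\kappa$. The affine functions on $I_k$ and $I'_k$ differ by $O(\varepsilon)$ uniformly, because they do so in $L^2(I_k\cap I_k')$.

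The obstacle to Eq.~\eqref{eq:tangent} is a thin overlap $I_k'\cap I_{k\pm1}$, which would add a tall bin to the segment. We remove these overlaps first. By reflection it suffices to treat $I_k'\cap I_{k+1}\neq\emptyset$. For small $\varepsilon$ this requires $I_k$ and $I_{k+1}$ to meet at a point $m$. Let $m''>m$ be the right end of $I_k'$, and let $m'\ge m''$ be the left end of $I_{k+1}'$. Denote by $A,B$ the affine functions of $X$ on $I_k,I_{k+1}$, and by $A',B'$ those of $Y$ on $I_k',I_{k+1}'$. Since $m'\to m$, the differences $Y-X$, $A'-A$ and $B'-B$ are all $o(\varepsilon)$ in $L^2(m,m')$. There are two cases.
\begin{itemize}
\item If $A'(m)\le B'(m)$, replace $Y$ by $B'$ on $(m,m')$. The result is nondecreasing. Since $X=B$ on this interval, the change is $o(\varepsilon)$ in $L^2$.
\item If $A'(m)>B'(m)$, note that $A'(m'')\le B'(m'')$, because the low bins between $m''$ and $m'$ have larger slope than $B'$. So $B'-A'$ is increasing and vanishes in $(m,m'']$. In the limit, $B-A$ vanishes at $m$ and is nondecreasing. We may therefore replace $X$ by $A$ on $(m,m'')$ and keep it nondecreasing. Since $Y=A'$ on this interval, the change is again $o(\varepsilon)$.
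\end{itemize}
Neither change increases $P$. By Eq.~\eqref{eq:segment}, all the changes together cost $o(\varepsilon)$ in $\ell^*$.

In the segment between the modified functions, the only intersections of two tall bins are the $q$ matching ones, and their heights converge to those of $X$. A low bin of one function meets at most two tall bins of the other, since it cannot contain one. The charging argument then gives
\[
P_t\le P(X)+o(1)+\frac{C\kappa}{t(1-t)} .
\]
Integrating the square root and letting $\kappa\to0$ proves Eq.~\eqref{eq:tangent}.

\emph{Step 2: integration along a path.} Let $\mu_s$, $0\le s\le S$, be a $1$-Lipschitz path from $\rho_A$ to $\rho_B$ for which $g(s)=\sqrt{P(\mu_s)}$ is integrable. Where $g$ is finite, put $f(s)=\ell^*(\rho_A^n,\mu_s)$. Equation~\eqref{eq:segment} gives
\[
|f(s)-f(s')|\le2|s-s'|\,\big(g(s)+g(s')\big),
\]
an inequality of Haj\l asz type \cite{hajlasz}. The difference quotients of $f$ are therefore uniformly integrable. By the Dunford--Pettis theorem, $f$ agrees almost everywhere with an absolutely continuous function. At almost every $s$ the path is differentiable in $L^2$ and $g$ is approximately continuous. Step 1 then bounds the derivative of that function by $g(s)$. Hence, for almost all $s<s'$,
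\[
\ell^*(\rho_A^n,\rho_B^n)\le\ell(\rho_A^n,\mu_s)+\int_0^Sg+\ell(\mu_{s'},\rho_B^n).
\]
Let $e_n=\Pi_n2^{-n}$ be the distance bound in Eq.~\eqref{eq:graded2}. Choose $s<e_n$, outside the exceptional set, with $e_ng(s)\le2\int_0^{e_n}g$. By Eq.~\eqref{eq:segment}, the first term is at most $C(2^{n/2}e_n+\int_0^{e_n}g)$, which tends to zero. The last term is treated in the same way. Thus $\limsup_n\ell^*(\rho_A^n,\rho_B^n)\le\Len(\rho_A,\rho_B)$.

\emph{Step 3: finitely many bins.} Fix a polygon from $\rho_A^n$ to $\rho_B^n$. Restrict each segment to $\varepsilon\le t\le1-\varepsilon$, keep finitely many of its moving bins, of total mass $1-\kappa$, and renormalise. The result is a segment whose length is at most $(1-\kappa)^{-1}$ times the original one. For $\kappa$ small enough, its ends lie within $C\varepsilon$ of the original vertices, and they have $P\le C/\varepsilon$ by Eq.~\eqref{eq:segment}. The same equation shows that reconnecting these ends, to each other and to $\rho_A^n$ and $\rho_B^n$, costs $O(\sqrt\varepsilon)$. Taking $\varepsilon$ and $\kappa$ small completes the proof.
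\end{proof}

\section{Optimal control}

\subsection{Moving partitions}

We now build protocols that attain the lower bounds. Put
\[
\delta=\frac{(\ln F)^2}{F},\qquad N=\lfloor0.3\log_2F\rfloor,
\]
and let $\Lambda$ denote a bound of the form $C(\ln F)^C$. The \emph{core} of a bin is the bin shortened by $\delta$ at each end. To a finite family of bins we associate the potential
\begin{equation}\label{eq:trap}
U(x)=F\operatorname{dist}(x,\text{union of the cores}).
\end{equation}
It vanishes on the cores and equals $(\ln F)^2$ at the edges of the bins.

A \emph{stage} takes a finite family of bins of fixed masses along a segment, in four steps.
\begin{enumerate}
\item \emph{Switch} instantaneously to the potential \eqref{eq:trap} of the initial bins.
\item \emph{Settle} for a time $1/F$.
\item \emph{Move} the bins for a time $\tau$, with segment parameter $\vartheta(t/\tau)$. Here $\vartheta$ is smooth, increases from $0$ to $1$, and has $\vartheta'(0)=\vartheta'(1)=0$.
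\item \emph{Pause} for a time drawn independently and uniformly from $[0,F^{0.1}]$.
\end{enumerate}
The random pauses only simplify the proof. If the work averaged over their durations obeys a bound, then so does the work for some deterministic choice of durations.

For a given bin, let $b$ and $b'$ be its smallest and largest widths during the stage, and let $\beta$ be the length of the interval that it sweeps. All stages below lie in $[-\Lambda,\Lambda]$ and satisfy
\begin{equation}\label{eq:sizes}
b\ge F^{-0.3}/\Lambda,\qquad b'\le\Lambda b,\qquad c\le\tau\le F .
\end{equation}
In particular, all edges move at speed at most $\Lambda$.

Confinement follows from a Lyapunov function. Let $\alpha=a_{\min}F/4$ and $\Gamma=\cosh(\alpha U/F)$. For large $F$, the drift of $\Gamma$ outside the cores is at most $\alpha^2[\cosh-2\sinh](\alpha U/F)\le\alpha^2(2-\Gamma)$. On the cores $\Gamma=1$ and its drift vanishes. The function $\Gamma$ is $C^1$ at the ends of the cores, and its kinks between cores are concave. The It\^o--Tanaka formula therefore gives
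\begin{equation}\label{eq:lyap}
{\rm d}\Gamma\le\alpha^2(2-\Gamma)\dd t+{\rm d}(\text{martingale}).
\end{equation}

\subsection{Work done on one bin}

Consider a family consisting of a single bin, of height $h$ and core $[\xi-R,\xi+R]$. Start the probe anywhere in the bin, with any state of the chain. By Eq.~\eqref{eq:lyap}, $\E\Gamma\le2+\cosh(\alpha\delta)$, and so $\E U^2\le\Lambda$ at all times. Let $z=x-\xi$, and let $\zeta$ be $z/R$ clipped to $[-1,1]$. Define
\begin{equation}
\psi=\frac R2(\zeta^2-1)+\frac UF,\qquad
\Theta=\dot\xi^2+\dot\xi\dot R\,\zeta+\frac{\dot R^2}2(1+\zeta^2)-\ddot\xi z-\ddot R\psi .
\end{equation}
Note that $\partial_x\psi=\zeta$.

\begin{lemma}\label{lem:bin}
Under Eq.~\eqref{eq:sizes}, the following hold uniformly in the initial state.
\begin{enumerate}
\item[(a)] The mean work during the motion is
\begin{equation}\label{eq:crude}
\Delta\ln h+\E\int_0^\tau\Theta\dd t+O\Big(\frac\tau{bF}\Big)+O(\Lambda F^{-0.7}),
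\qquad\text{with}\quad \E\int_0^\tau|\Theta|\dd t\le\frac{C\beta^2}\tau .
\end{equation}
The constants multiplying $\tau/(bF)$ and $\beta^2/\tau$ depend only on the noise and on $\vartheta$.
\item[(b)] If the path of the bin and the ratio $\tau/\sqrt F$ do not depend on $F$, this work equals
\begin{equation}\label{eq:sharp}
\Delta\ln h+\int_0^\tau\Big[\dot\xi^2+\frac{\dot R^2}3+\frac\gamma{FR}\Big]\dd t+o(F^{-1/2}).
\end{equation}
\item[(c)] The mean work during the pause is $O(\Lambda F^{-0.6})$. At the end of the pause, the probe is outside the core with probability $O(\Lambda F^{-0.7})$. Its density on the core is the uniform density of the bin times $1+O(\beta^2F^{-0.1}+\Lambda F^{-0.7})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\G=\partial_t+\partial_x^2-a_i(\partial_xU)\partial_x+\M$ be the generator. Every test function below is $C^1$ in $x$ with bounded second derivative, so Dynkin's formula applies. We have
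\begin{align}
\G\psi&=R^{-1}\one_{U=0}-a_iF\one_{U>0}+O(\beta/\tau),\label{eq:t1}\\
\G(U^2/2)&=F^2(\one_{U>0}-a_iU)+O(F\beta/\tau)\,U .\label{eq:t2}
\end{align}
Integrating these in turn, with $\E|\psi|\le C\beta$ and $\E U^2\le\Lambda$, gives
\begin{equation}\label{eq:ramp}
\E\int_0^\tau(\one_{U>0}+U)\dd t\le\frac CF\Big(\frac\tau b+\beta\Big).
\end{equation}

(a) By Eq.~\eqref{eq:work}, the bound \eqref{eq:ramp} controls the work done by the noise. For the mechanical work, let $\varphi=\dot\xi z+\dot R\psi$. Then $\partial_tU=-\partial_xU\,\partial_x\varphi$ and $\partial_t\varphi=-\Theta$, so that
\[
a_i\partial_tU=\G\varphi+\Theta-\frac{\dot R}R+\frac{\dot R}R\one_{U>0}.
\]
The first term has zero mean integral because $\varphi$ vanishes at both ends of the motion. The third integrates to $\Delta\ln h+O(\delta/b)$. Since $|\dot R/R|\le\Lambda/\tau$, the fourth contributes $O(\Lambda F^{-0.7})$ by Eq.~\eqref{eq:ramp}. The bound on $\Theta$ follows from $|\dot\xi|,|\dot R|\le C\beta/\tau$ and $|\ddot\xi|,|\ddot R|\le C\beta/\tau^2$.

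(b) We use a standard averaging argument \cite{pavliotis}. Let $f_i(\zeta,s)$ be smooth, with $s=t/\tau$, and let $\bar f(s)$ be its average over $\pi$ and over uniform $\zeta$. Solve
\[
(R^{-2}\partial_\zeta^2+\M)G=f-\bar f,\qquad \partial_\zeta G=0\ \text{ at }\zeta=\pm1 .
\]
A smooth solution exists by the Fredholm alternative and irreducibility. As a function of $x$, $G$ is constant on either side of the core, so the force does not act on it. Thus $\G G=f-\bar f+O(\one_{U>0})+O(1/\tau)$, and Eq.~\eqref{eq:ramp} gives
\begin{equation}\label{eq:average}
\E\int_0^\tau(f-\bar f)\dd t=o(\tau).
\end{equation}

The function $\tau^2\Theta$ is of this form, up to $O(U/F)$. The average of $\Theta$ is $\dot\xi^2+\frac23\dot R^2+\frac13R\ddot R$. An integration by parts produces the first two terms under the integral in Eq.~\eqref{eq:sharp}.

For the work done by the noise, let $\chi_j$ be the indicator of $i(t)=j$ and apply $\G$ to $\chi_j\psi$. This gives $\chi_j$ times Eq.~\eqref{eq:t1}, plus the term $\psi\,\M\chi_j$, whose average vanishes by stationarity. By Eq.~\eqref{eq:average},
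\[
a_jF\,\E\int_0^\tau\chi_j\one_{U>0}\dd t=\pi_j\int_0^\tau\frac{{\rm d}t}R+o(\tau).
\]
Applying $\G$ to $\chi_jU^2/2$, and using Eqs.~\eqref{eq:t2} and \eqref{eq:ramp} with $\E U^2\le\Lambda$, gives
\[
a_j\,\E\int_0^\tau\chi_jU\dd t=\E\int_0^\tau\chi_j\one_{U>0}\dd t+o(\tau/F).
\]
The noise therefore does work $\sum_j\pi_j(\M a)_ja_j^{-2}\int_0^\tau{\rm d}t/(FR)+o(\tau/F)$. This is the last term of Eq.~\eqref{eq:sharp}.

(c) The work and the probability of being outside the core are bounded by Eq.~\eqref{eq:ramp}, applied to a bin at rest with $\tau=F^{0.1}$. For a Borel subset $S$ of the core, let $G''=\one_S-|S|/(2R)$ on the core, with $G'=0$ elsewhere. Then $\G G=G''$ and $\operatorname{osc}G\le2R|S|$. Dynkin's formula shows that, at the end of the random pause,
\[
\mathbb P(x\in S)=\frac{|S|}{2R}\,\mathbb P(U=0)+O(R|S|F^{-0.1}),
\]
which is the stated estimate.
\end{proof}

\subsection{The complete protocol}\label{sec:assembly}

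We can now finish the proof of Theorem~\ref{thm:2}. Fix a large $n$ and a polygon from Lemma~\ref{lem:polygon}. For large $F$, run one stage along each segment of the chain
\[
\rho_A^N\to\rho_A^{N-1}\to\dots\to\rho_A^n\ \xrightarrow{\ \text{polygon}\ }\ \rho_B^n\to\dots\to\rho_B^{N-1}\to\rho_B^N .
\]
There are $O(\ln F)$ stages. The first group merges bins in pairs, and the last group splits them.

The mass grids of the graded histograms are nested. Between levels $m$ and $m+1$ we use the bins of the finer grid, one fixed function $\vartheta$, and the duration
\[
\tau_m=\sqrt F\,2^{-3m/2}\ge F^{0.05}.
\]
Each finer bin holds at least a fixed fraction of the mass of its parent. Equation~\eqref{eq:graded} thus gives $b\ge1/(\Pi_m\hat k)$ and $\beta\le\Pi_m/\hat k$ for the $k$th bin, so Eq.~\eqref{eq:sizes} holds. On each segment of the polygon, $\vartheta$ and $\tau/\sqrt F$ are independent of $F$ and are chosen below.

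\paragraph{Confinement.} Call an event \emph{negligible} if its probability decays faster than every power of $F$. The work has second moment bounded by a power of $F$, so negligible events can be discarded. We first discard $|x(0)|>N^2$.

Consecutive stages share a histogram, so a switch between them only inserts or removes edges inside intervals of constant height. It raises $U$ only within $\delta$ of an inserted edge, and there to at most $(\ln F)^2$. At the first switch all edges count as inserted. By Eq.~\eqref{eq:lyap} and induction, $\E\Gamma\le3+e^{\alpha\delta}$ during settling, and $\E\Gamma\le3$ from the end of settling until the next switch.

Moreover, $\Gamma-2\alpha^2t$ is a supermartingale within each stage. Starting from any stopping time, the probability of reaching an edge before the stage ends is therefore at most
\[
\frac{\E\Gamma_{\rm start}+C\alpha^2F}{\cosh(\alpha\delta)} .
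\]
This is negligible when $\E\Gamma_{\rm start}$ is bounded, and in particular when the probe starts in a core. Up to negligible events we conclude the following. During settling, the probe can cross only an inserted edge within $\delta$ of which it was found at the switch, since any other crossing starts from a core or from a position where $U$ was not raised. After settling, it stays in one bin until the next switch. Its motion then coincides with the motion in the single-bin potential, so Lemma~\ref{lem:bin} applies.

\paragraph{Occupation of the bins.} We claim that in every stage each bin is occupied with probability $w(1+O(\Lambda F^{-0.1}))$, where $w$ is its mass. In the first stage, the $\rho_A$-mass within $\delta$ of the edges of bin $k$ is at most $\Lambda\delta\hat k^24^{-N}\le\Lambda F^{-0.7}w_k$, which gives the claim. At a later switch, each nondegenerate intersection of an old and a new bin fills at least a fixed fraction of the old bin. By Lemma~\ref{lem:bin}(c), the switch adds $O(\Lambda F^{-0.1})$ to the relative error. There are only $O(\ln F)$ switches, so the claim follows.

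The same estimates show that the probe lies within $\delta$ of an inserted edge with probability $O(\Lambda F^{-0.7})$. All switches together thus cost at most $\Lambda F^{-0.7}$. During settling $\E U\le\Lambda$, so settling costs at most $\Lambda/F$. The pauses cost at most $\Lambda F^{-0.6}$.

\paragraph{End states.} The height of the occupied bin does not change between stages. The terms $\Delta\ln h$ therefore telescope, and their total mean is
\[
\E\big[\ln\rho_B^N(x(T))-\ln\rho_A^N(x(0))\big]+O(\Lambda F^{-0.7}),
\]
where the error comes from probes that start within $\delta$ of an edge. Removing $aU\ge0$ at time $T$ does nonpositive work. We add the work of removing $V_A$ and imposing $V_B$, and subtract $\ln(Z_A/Z_B)$. What remains is
\begin{equation}\label{eq:ends}
\E\ln\frac{\rho_A}{\rho_A^N}(x(0))+\E\ln\frac{\rho_B^N}{\rho_B}(x(T)).
\end{equation}

On an inner bin, $\rho$ and $\rho^N$ have equal mass. Their log-ratio therefore vanishes somewhere in the bin, and it is bounded by its oscillation $\omega\le\Lambda/\hat k$. By Hoeffding's lemma, both relative entropies between the two conditional laws on the bin are at most $\omega^2/8$. On the outer bins the log-ratio is bounded by $\Lambda$. Using Lemma~\ref{lem:bin}(c) for the law of $x(T)$, each term of Eq.~\eqref{eq:ends} has conditional mean at most $\Lambda/\hat k^2+\Lambda F^{-0.7}$ in bin $k$. By Eq.~\eqref{eq:graded2}, the sum \eqref{eq:ends} is at most $\Lambda F^{-0.6}$.

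\paragraph{Motion.} Apart from $\Delta\ln h$ and errors $O(\Lambda F^{-0.7})$, Eqs.~\eqref{eq:crude} and \eqref{eq:graded2} bound the cost of the stage between levels $m$ and $m+1$ by
\[
\Pi_m\Big(\frac{4^{-m}}{\tau_m}+\frac{2^m\tau_m}F\Big)\le\Pi_m2^{-m/2}F^{-1/2}.
\]
For large $F$, the constants in $\Pi_m$ do not depend on $n$ or on the polygon.

On a segment of the polygon we sum Eq.~\eqref{eq:sharp} over the bins. We have $\sum_kw_k(\dot\xi_k^2+\dot R_k^2/3)=|\dot\mu|^2$ and $\sum_kw_k/R_k=P_\vartheta+o(1)$. With $\tau=\theta\sqrt F$, the cost of the segment from $\mu$ to $\nu$ is thus
\[
F^{-1/2}\left[\frac{d(\mu,\nu)^2}\theta\int_0^1\vartheta'(s)^2\dd s+\theta\gamma\int_0^1P_{\vartheta(s)}\dd s+o(1)\right].
\]
Optimise $\theta$, and let $\vartheta$ approximate in $H^1$ the parametrisation with $\vartheta'\propto\sqrt{P_\vartheta}$. The bracket then comes arbitrarily close to $2\sqrt\gamma\,\ell(\mu,\nu)$.

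All other contributions are $o(F^{-1/2})$. Therefore
\[
\limsup_{F\to\infty}\sqrt F\,W^*(F)\le2\sqrt\gamma\times(\text{length of the polygon})+\sum_{m\ge n}\Pi_m2^{-m/2}.
\]
By Lemma~\ref{lem:polygon}, the right-hand side is at most $2\sqrt\gamma\,\Len(\rho_A,\rho_B)+o(1)$ as $n\to\infty$. Together with Sec.~\ref{sec:lower}, this proves Theorem~\ref{thm:2}. \qed

\subsection{Fixed duration}

It remains to prove the upper bound in Theorem~\ref{thm:1}(a). By truncating and mollifying ${\rm d}\nu/{\rm d}\rho_B$ and adding a small constant, we may restrict the infimum in Eq.~\eqref{eq:noiseless} to $\nu=e^g\rho_B$, with $g$ smooth and constant outside a compact set. Such a $\nu$ satisfies Eq.~\eqref{eq:hyp}.

Run a single stage from $\rho_A^N$ to $\nu^N$ on their common mass grid, with $\tau=T-1/F$ and no pause. Equation~\eqref{eq:sizes} follows from Eq.~\eqref{eq:graded}. The confinement, occupation and initial-state estimates of Sec.~\ref{sec:assembly} apply unchanged. In each bin,
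\[
\E|\Theta-\dot\xi^2|\le C\,(|\Delta\xi|+b')\,b' .
\]
Moreover, $\sum_kw_k(b_k')^2\to0$ and $\sum_kw_k(\Delta\xi_k)^2\le d(\rho_A^N,\nu^N)^2\to d(\rho_A,\nu)^2$.

The final term of Eq.~\eqref{eq:ends} becomes $\E\ln(\nu^N/\nu)(x(T))+\E g(x(T))$. Its first part is at most $\Lambda\sum_kw_k/\hat k$, which tends to zero. Its second part tends to $\int g\,\nu\dd x=\KL(\nu|\rho_B)$, since $g$ is bounded and Lipschitz. Equation~\eqref{eq:crude} now gives
\[
\limsup_{F\to\infty}W^*(T,F)\le\frac{d(\rho_A,\nu)^2}T\int_0^1\vartheta'(s)^2\dd s+\KL(\nu|\rho_B).
\]
The integral can be made arbitrarily close to one. \qed

These fixed-duration protocols use no knowledge of the amplitudes or of the switching rates.

\section{Probe transport}

The length $\Len$ can be computed exactly between single boxes. This also determines its leading behaviour for transport over a long distance.

Let $\bar x$ and $y$ be the mean and standard deviation of a law. Splitting the quantile function into its mean and its centred part gives $d^2\ge(\Delta\bar x)^2+(\Delta y)^2$, with equality for uniform laws on intervals. Together with Eq.~\eqref{eq:std}, this yields
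\begin{equation}\label{eq:brach}
\Len(\mu,\nu)\ge3^{-1/4}\inf\int\sqrt{\frac{{\rm d}\bar x^2+{\rm d}y^2}y},
\end{equation}
where the infimum is over curves in the half-plane $y\ge0$ joining the two pairs $(\bar x,y)$. When $\mu$ and $\nu$ are uniform on intervals, a single moving box gives equality.

The integral in Eq.~\eqref{eq:brach} is the classical brachistochrone functional. A shortest path between two boxes, among all histograms, is therefore one box whose centre and standard deviation trace a cycloid (a vertical line if the centres coincide). The curve joining $(0,0)$ to $(\lambda,0)$ is
\[
\bar x=\frac\lambda{2\pi}(\phi-\sin\phi),\qquad y=\frac\lambda{2\pi}(1-\cos\phi),\qquad0\le\phi\le2\pi,
\]
and along it the integral equals $2\sqrt{\pi\lambda}$.

\begin{corollary}
Suppose that all $a_i>0$ and that $V_B(x)=V_A(x-\lambda)$. Then, as $\lambda\to\infty$ with $V_A$ and the noise fixed,
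\[
\lim_{F\to\infty}\sqrt F\,W^*(F)=\frac4{3^{1/4}}\sqrt{\pi\gamma\lambda}+O(1).
\]
\end{corollary}

\begin{proof}
The distance in Eq.~\eqref{eq:brach} from $(\bar x,y)$ to $(\bar x,0)$ is finite and independent of $\bar x$. Hence $\Len(\rho_A,\rho_B)\ge2\cdot3^{-1/4}\sqrt{\pi\lambda}-O(1)$. For the reverse inequality, join $\rho_A$ to a fixed box by a path of finite length, follow a cycloid to the translate of that box, and reverse the translated first path. Theorem~\ref{thm:2} gives the result.
\end{proof}

With the large-force limit taken first, the cost thus grows as the square root of the distance. The box widens in mid-course, which lowers the density at its walls and hence the power injected by the noise.

\section{Conclusion}

We have determined the large-force limit of the minimal work for a passive probe on the line, controlled by a trap of arbitrary shape with finite-state amplitude noise. A positive floor on dissipation is unavoidable exactly when the trap can switch off. Otherwise the noiseless optimum is approached at every duration. A force limit $F$ then leaves an excess work asymptotic to $2\Len\sqrt{\gamma/F}$, reached at a duration of order $\sqrt F$. The limiting optimal paths are the same for all such noises, and $\gamma$ sets only the speed at which they are traversed.

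These results are consistent with those of Ref.~\cite{source}, where the trap is harmonic and the switching is taken to be fast before optimising. Here the rates are fixed while $F$ grows. Our estimates are not uniform in the rates, and we have not described the crossover between the two regimes.

Several restrictions should be kept in mind. The noise multiplies the whole trap, so jitter of the trap position and the additive stiffness noise also studied in Ref.~\cite{source} are not covered. The end potentials are noise-free. Lemmas~\ref{lem:tension} and~\ref{lem:polygon} both use one dimension. In higher dimensions we expect $P$ to be replaced by the density-weighted area of the walls, but we have not proved this.

\end{document}
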